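# The Cost of Function Approximations Without Error Bounds, with an Application to Min Max Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much work adaptive precision can save when approximate values and gradients come without local error bounds, as in the method of Klessig and Polak. The task is to find an ε-stationary point of a function with Lipschitz gradient on a convex set. Let $F$ be the work bound of the gradient method at fixed precision. Let $W$ bound the work along sequences of sufficient descent when only the locally necessary precision is used. For small ε, in high dimension, and over a stated range of the parameters, we show that every algorithm, even a randomized one, needs work of order $W^{2/3}F^{1/3}$ in the worst case. A deterministic method which is given the constants of the problem class attains this order.

The lower bound persists when the approximations come from a truncated, strongly concave inner maximization which the outer algorithm treats as a black box.

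## I. Introduction

In many optimization problems the cost $\phi(x)$ and its gradient are limits of an inner computation, and $j$ steps of that computation yield only approximations. A standard example is $\phi(x)=\max_y f(x,y)$. Klessig and Polak [1] gave a method of feasible directions for this situation. It assumes that the approximations converge uniformly, but it uses no estimate of their error. It simply raises $j$ whenever the approximate cost fails to decrease enough. Its authors expected a large saving over fixed precision, although their results concern convergence only. We shall determine the largest saving which any method with this information can guarantee.

Most later work on efficiency assumes more information. The methods of Carter [2] and of Bellavia, Gurioli, Morini and Toint [3] can demand a prescribed accuracy at each point. Precision schedules and total costs are studied in [4]–[7] for a known relation between effort and error. Closest to our question is the work of Fiegel, Gabillon and Valko [8] on global optimization. There the relation is unknown, but is described by one bound for the whole domain, and not knowing it costs at most logarithmic factors. We allow the necessary effort to vary from point to point, and find a polynomial loss. We know of no earlier lower bound of this kind.

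Let $T=L\Delta/\varepsilon^2$, where $L$ is the Lipschitz constant of the gradient and $\Delta$ bounds the initial gap. Suppose that $N(x)\le U$ inner steps give adequate accuracy at $x$. Fixed precision then costs at most a multiple of $F=TU$. Suppose also that the sum of $N(x)$ along any sequence of sufficient descent, with total decrease at most $\Delta$, is at most $W$. For large $T$ and $\max\{8T,U\}\le W\le F$, we obtain the following orders of worst case work, the dimension being unrestricted.

| Class of algorithms | Optimal work |
|---|---|
| $N(x)$ is known | $W$ |
| $N(x)$ is unknown | $W^{2/3}F^{1/3}$ |
| $N(x)$ is unknown and $j$ never decreases | $F$, if $U\log T$ is at most a small multiple of $W$ |

The middle line is our main result. For example, if $U$ and $W$ are of order $\varepsilon^{-2}$, then $F$ is of order $\varepsilon^{-4}$ and the optimal work is of order $\varepsilon^{-8/3}$. The lower bound in the last line covers algorithm (3.18) of [1].

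Our examples are valleys with hidden turns. At low precision the valley appears to continue straight ahead, while in fact it ends at a wall. Hidden descent paths go back to Vavasis [9], and we conceal their directions by randomization as do Carmon, Duchi, Hinder and Sidford [10]. Our method checks several unreliable steps by one reliable evaluation, an idea found in the watchdog technique [11] and in fault tolerant linear solvers [12]. The new points are the balance between the lengths of the segments and the cost of detecting the turns, and the matching use of two levels of checks.

## II. A Model for the Cost of Approximations

Consider the problem

**2.1** $\qquad\min\{\phi(x)\mid x\in\Omega\},$

where $\Omega\subset\mathbb R^n$ is closed and convex, and $\nabla\phi$ is $L$-Lipschitz on $\Omega$ in the Euclidean norm. A point $x_0\in\Omega$ and a tolerance $\varepsilon>0$ are given. Replacing $\phi(x)$ by $(L/\varepsilon^2)\phi(\varepsilon x/L)$, we assume from now on that $L=\varepsilon=1$.

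For $x\in\Omega$ and $g\in\mathbb R^n$, define $\theta(x,g)\ge0$ by

**2.2** $\qquad\theta(x,g)^2=\max\{-2\langle g,p\rangle-\|p\|^2\mid x+p\in\Omega\},$

and let $p(x,g)$ be the maximizer, which is the projected gradient step. Set
$$\theta(x)=\theta(x,\nabla\phi(x)),\qquad \Theta(x)=\max\{1,\theta(x)\}.$$
This is a standard optimality function (see [13]). It equals $\|\nabla\phi(x)\|$ whenever $x-\nabla\phi(x)\in\Omega$. We call $x$ *desirable* if $\theta(x)<1$. Without constraints, this means $\|\nabla\phi(x)\|<\varepsilon$ in the original units.

**2.3 Definition:** A *call* consists of a point $x\in\Omega$ and an integer *effort* $j\ge1$. It costs $j$ units of work and returns an *answer* $(v,g)\in\mathbb R\times\mathbb R^n$. The answer is *accurate* if
$$\|g-\nabla\phi(x)\|\le\Theta(x)/8,\qquad |v-\phi(x)|\le\max\{1,\theta(x)^2/2000\}.$$

Thus crude answers count as accurate far from stationarity.

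**2.4 Definition:** Points $y_1,\dots,y_l\in\Omega$ form a *descent sequence* if
$$\phi(y_{i+1})\le\phi(y_i)-\Theta(y_i)^2/4,\qquad i<l.$$
Its *drop* is $\phi(y_1)-\phi(y_l)$.

**2.5 Assumptions:** There are numbers $T\ge1$ and $W$, an integer $U$, and a function $N:\Omega\to\{1,\dots,U\}$ such that

(i) $\phi(x_0)-\inf_\Omega\phi\le T$;

(ii) every call at $x$ with effort $j\ge N(x)$ is answered accurately;

(iii) every descent sequence with drop at most $T$ has *weight* $\sum_iN(y_i)\le W$.

Nothing is assumed about the answers for $j<N(x)$. An algorithm knows $\Omega,x_0,T,U,W$, and learns about $\phi$ only through calls. It may otherwise compute and randomize freely. The uniform convergence assumed in (3.11) of [1] implies (ii) for some $U$.

A descent sequence with drop at most $T$ has at most $4T+1$ points, and a single point is a descent sequence. We therefore consider the range

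**2.6** $\qquad\max\{8T,U\}\le W\le F,\qquad F=TU.$

In this range the ratio $R=F/W$ satisfies $1\le R\le T$.

**2.7 Lemma:** Let $t=\theta(x,g)$ and $p=p(x,g)$.

(i) We have $\|p\|\le t$ and $\langle g,p\rangle=-(t^2+\|p\|^2)/2$.

(ii) For every $g'$, we have $|\theta(x,g')-t|\le\|g'-g\|$ and $\theta(x+p,g')\le\|g'-g-p\|$.

Suppose now that $g$ belongs to an accurate answer at $x$.

(iii) We have $\|g-\nabla\phi(x)\|\le\max\{1/8,t/7\}$ and $\Theta(x)\le\max\{1,8t/7\}$. If $t<7/8$, then $x$ is desirable. If $x$ is desirable, then $|t-\theta(x)|\le1/8$.

(iv) If $t\ge3/8$, then
$$t^2/6\le\phi(x)-\phi(x+p)\le2t^2,\qquad \Theta(x)\le3t,\qquad\Theta(x+p)\le3t.$$
If $t\ge7/8$, then $\phi(x)-\phi(x+p)\ge\Theta(x)^2/4$.

*Proof:* The optimality condition for (2.2) is $\langle g+p,x'-x-p\rangle\ge0$ for all $x'\in\Omega$. Taking $x'=x$ gives (i). The same condition gives $\theta(x+p,g+p)=0$.

Let $e=\|g'-g\|$. If $0<e<t$, use the step $\lambda p$, with $\lambda=1-e/t$, in the definition of $\theta(x,g')$. This gives
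$$\theta(x,g')^2\ge\lambda t^2+\lambda\big[(1-\lambda)\|p\|^2-2e\|p\|\big]\ge\lambda t^2-\lambda et=(t-e)^2.$$
Hence $\theta(x,g')\ge t-e$ in all cases. Symmetry gives the first part of (ii), and the second follows by applying the first at $x+p$.

If $\theta(x)\ge1$, then (ii) gives $t\ge7\theta(x)/8$. If $\theta(x)<1$, the gradient error is at most $1/8$. This proves (iii).

Finally, let $e=\|g-\nabla\phi(x)\|$. By (i) and the Lipschitz condition,
$$t^2/2-et\le\phi(x)-\phi(x+p)\le3t^2/2+et,$$
and (ii) gives $\theta(x+p)\le2t+e$. For $t\ge3/8$ we have $e\le t/3$. For $t\ge7/8$ we have $e\le t/7$ and $\Theta(x)\le8t/7$. These bounds prove (iv). □

**2.8 Comment:** Suppose that we iterate $x\mapsto x+p(x,g)$ with accurate answers until $\theta(x,g)<7/8$. By (2.7), the iterates form a descent sequence and the last one is desirable. The work is at most $5F$ at fixed effort $U$, and at most $W$ if $N(\cdot)$ is known. If each answer merely reports whether $j\ge N(x)$, doubling the effort at each point gives work at most $4W$.

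## III. A Lower Bound for All Algorithms

Fix integers $B\ge256$, $s\ge2$ and $\nu\ge1$. Let $n=s\nu$, and divide the coordinates into $s$ blocks of size $\nu$. A problem in our family is specified by lengths $\tau_i\in\{B+1,\dots,2B\}$ and directions $u_i$, for $i=1,\dots,s$. The vector $u_i$ has entries $\pm\nu^{-1/2}$ in block $i$ and zeros elsewhere.

Let $\Omega$ be the ball of radius $\rho=2B\sqrt s$ about $x_0=0$. The turns of the valley will be the points $m_k=\sum_{i\le k}\tau_iu_i$. For $q=\sum q_iu_i$, write $\lambda_i=q_i/\tau_i$. We use the conventions $\lambda_0=1$, $\tau_0-q_0=0$ and $q_{s+1}=0$. Define

**3.1** $\qquad P=\{q\mid1\ge\lambda_1\ge\dots\ge\lambda_s\ge0\}\subset\Omega,$

**3.2** $\qquad V(q)=\frac14\sum_{i=2}^s(\tau_{i-1}-q_{i-1})q_i-\sum_{i=1}^sq_i,\qquad E_x(q)=V(q)+\frac12\|x-q\|^2,$

**3.3** $\qquad\phi(x)=\min\{E_x(q)\mid q\in P\}.$

The Hessian of $V$ has norm at most $1/2$, so $E_x$ is strongly convex with modulus $1/2$. Let $q(x)$ be the minimizer in (3.3). Writing $t_i=\langle u_i,x\rangle$, we have

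**3.4** $\qquad\partial_iE_x(q)=\frac14(\tau_{i-1}-q_{i-1})-\frac14q_{i+1}-1+q_i-t_i.$

**3.5 Lemma:** The gradient $\nabla\phi(x)=x-q(x)$ is 1-Lipschitz, $\theta(x)=\|x-q(x)\|$ on $\Omega$, and $\phi(0)-\inf\phi\le2sB$. If $q=q(x)\ne m_s$ and $l$ is the first index with $\lambda_l<1$, then
$$\theta(x)\ge1+q_{l+1}/4.$$

*Proof:* The function $\frac12\|x\|^2-\phi(x)$ is the conjugate of a function which is strongly convex with modulus $1/2$. Its gradient is $q(x)$, and
$$\langle q(x)-q(x'),x-x'\rangle\ge\tfrac12\|q(x)-q(x')\|^2.$$
Expanding the square shows that $x-q(x)$ is 1-Lipschitz. The formula for $\theta$ holds because $q(x)\in\Omega$. Also $\phi(0)\le0$, and $V\ge-2sB$ on $P$.

For the last assertion, $q_l$ can be increased within $P$. Hence $\partial_lE_x(q)\ge0$, that is, $q_l-t_l\ge1+q_{l+1}/4$. □

**3.6 Lemma:** Let $0\le k\le s$, and suppose that $|t_i|\le1/4$ for all $i>k$. Then $q=q(x)$ satisfies $q_i=0$ for $i>k+1$. Moreover, either $q_{k+1}=0$ or
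$$(\tau_k-q_k)/4+q_{k+1}\le5/4.$$
For $k<s$, the pair $(\phi(x),\nabla\phi(x))$ can therefore be computed from $x$, $\tau_1,\dots,\tau_k$ and $u_1,\dots,u_{k+1}$.

*Proof:* Suppose that the last index $i$ with $q_i>0$ exceeds $k$. Since $q_i$ can be decreased, (3.4) gives
$$(\tau_{i-1}-q_{i-1})/4+q_i\le5/4.$$
If $i>k+1$, then $q_{i-1}\ge B-5$ and $\lambda_{i-1}>\lambda_i$, so $q_{i-1}$ can be decreased as well. But
$$\partial_{i-1}E_x(q)\ge-5/16-1+(B-5)-1/4>0,$$
a contradiction. This proves the assertions about $q$.

It follows that $q$ lies in the subset of $P$ defined by $q_i=0$ for $i>k+1$ and
$$1\ge\lambda_1\ge\dots\ge\lambda_k\ge q_{k+1}/B\ge0.$$
Both this set and the restriction of $E_x$ to it depend only on the stated data. □

We now construct the misleading approximations. For $1\le k\le s$, let $P_k$ be the set of $q\in P$ with $q_i=0$ for $i>k$, and define

**3.7** $\qquad P^k=\Big\{\sum_{i\le k}q_iu_i\ \Big|\ 1\ge\lambda_1\ge\dots\ge\lambda_{k-1}\ge\frac{q_k}{2B}\ge0\Big\},\qquad\phi^k(x)=\min_{q\in P^k}E_x(q).$

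Then $P_k\subset P^k$. The function $\phi^k$ depends only on $\tau_1,\dots,\tau_{k-1}$ and $u_1,\dots,u_k$. It describes a valley which runs straight past $m_k$. Let $k(x)$ be the least $k\ge1$ such that $|t_i|\le1/4$ for all $i>k$.

**3.8 Lemma:** Let $k=k(x)$, and suppose that $\theta(x)\le B/16$. Then either $\phi^k$ and $\phi$ have the same value and gradient at $x$, or
$$\|x-m_k\|\le\theta(x)+5,\qquad|\phi(x)-V(m_k)|\le8\Theta(x)^2.$$

*Proof:* Let $q=q(x)$, and let $l$ be the first index with $\lambda_l<1$. Put $l=s+1$ if there is none.

Suppose first that $l>k$, or that $l=k$ and $q_{k+1}>0$. By (3.6), $q$ differs from $m_k$ only through $\alpha=\tau_k-q_k\ge0$ and $\beta=q_{k+1}\ge0$, and $\alpha/4+\beta\le5/4$. Thus $\|q-m_k\|\le5$ and
$$|V(q)-V(m_k)|=|\alpha-\beta+\alpha\beta/4|\le7.$$
Since $\phi(x)=V(q)+\theta(x)^2/2$, the second alternative holds.

In the remaining cases $q\in P_k$. For $l=k$ this is immediate. For $l<k$, lemma (3.5) gives $\lambda_k\le\lambda_{l+1}\le1/4$, and (3.6) then forces $q_{k+1}=0$. We show that $q$ also minimizes $E_x$ over $P^k$, which gives the first alternative.

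If $\lambda_k<\lambda_{k-1}$, the sets $P_k$ and $P^k$ coincide near $q$, and the claim follows by convexity. Otherwise $l<k$ and $\lambda_{k-1}=\lambda_k\le1/4$. In this case
$$\partial_kE_x(q)\ge3B/16-1-\theta(x)>0.$$
Every point of $P^k$ is a point of $P_k$ plus a nonnegative multiple of $u_k$. Hence the first order optimality condition at $q$ extends from $P_k$ to $P^k$. □

**3.9 Definition:** Given $A>0$, set
$$M(x)=A\min\{B,\ 1+\|x-m_{k(x)}\|\}.$$
A call at $x$ with $j\ge M(x)$ is answered exactly. A call with $j<M(x)$ is answered by $(\phi^k(x)-1,\nabla\phi^k(x))$, where $k=k(x)$. Set $N(x)=1$ if $\phi^k$ and $\phi$ have the same value and gradient at $x$. Otherwise call $x$ *exceptional*, and set $N(x)=\lceil M(x)\rceil$.

Assumption (2.5)(ii) holds by construction. The subtraction of 1 is needed only in Section V.

**3.10 Lemma:** If $2sB\le T$, every descent sequence with drop at most $T$ has weight at most
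$$5T+AB+4000\,AT/\sqrt B.$$

*Proof:* The sequence has at most $5T$ points, so it suffices to bound the sum of $M$ over its exceptional points. The last point contributes at most $AB$. The other points satisfy $\sum\Theta^2\le4T$.

At an exceptional point with $\theta>B/16$ we have $M\le16A\Theta$. At any other exceptional point, (3.8) gives $M\le7A\Theta$. Consequently those with $\Theta\ge\sqrt B$ contribute at most
$$16A\sum\Theta^2/\sqrt B\le64AT/\sqrt B.$$

Now consider exceptional points with $\Theta<\sqrt B\le B/16$. Fix $k$ and an integer $h\ge0$ with $2^h<\sqrt B$, and take the points with $k(x)=k$ and $2^h\le\Theta<2^{h+1}$. By (3.8), their costs lie in an interval of length $64\cdot4^h$. Any two of these costs differ by at least $4^h/4$. There are thus at most 257 such points, and each contributes at most $7A2^{h+1}$. Summing over $h$ and $k$ gives at most
$$7196\,sA\sqrt B\le3598\,AT/\sqrt B.\qquad□$$

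**3.11 Lemma:** Let $H=(s-1)AB/40$, and choose $\nu$ so that
$$2s(H+1)\exp\big(-\nu/(32\rho^2)\big)\le1/20.$$
Choose all $\tau_i$ and $u_i$ independently and uniformly. Then an algorithm with work at most $H$ returns a desirable point with probability at most $1/4$.

*Proof:* By fixing its random choices, we may suppose that the algorithm is deterministic. We run it against a simulator which proceeds in stages. In stage $k$, beginning with $k=1$, the simulator has read $u_1,\dots,u_k$ and $\tau_1,\dots,\tau_{k-1}$. A call $(x,j)$ in this stage is a *hit* if
$$j\ge AB\quad\text{or}\quad1+|t_k-\tau_k|\le j/A.$$
The simulator is told whether each call is a hit. At a hit it reads $\tau_k$ and $u_{k+1}$, answers the call, and enters stage $k+1$. It stops on entering stage $s$.

In stage $k$, the simulator applies (3.9) as though $|t_i|\le1/4$ for all $i>k$. It has enough data to do so. If the resulting value of $k(x)$ is less than $k$, or if the call is a hit, this follows from (3.6) and (3.7). In the remaining case $j<M(x)$, because $\|x-m_k\|\ge|t_k-\tau_k|$, and only $\phi^k$ is needed.

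Call the simulated run *irregular* if a point called or returned in some stage $k$ has $|t_i|>1/4$ for some $i>k$. Conditionally on the run up to that moment, $u_i$ is still uniform. By Hoeffding's inequality, each such event has probability at most $2\exp(-\nu/(32\rho^2))$. There are at most $H+1$ points, so an irregular run has probability at most $1/20$.

A regular run agrees with the true run for as long as it lasts. If it returns a point before stage $s$, then $q(x)\ne m_s$ by (3.6), and that point is not desirable by (3.5).

It remains to bound the probability of reaching stage $s$. At the start of stage $k$, the length $\tau_k$ is conditionally uniform. Up to the first hit, the calls follow a sequence which does not depend on $\tau_k$. A call of effort $j$ is a hit for at most $2j/A$ of the $B$ possible lengths. Hence stage $k$ is completed with work at most $AB/20$ with probability at most $1/10$.

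To reach stage $s$ with work at most $H$, the algorithm must complete at least $(s-1)/2$ stages this cheaply. By Markov's inequality, this has probability at most $1/5$. Adding $1/20$ completes the proof. □

**3.12 Theorem:** There is an absolute constant $T_0$ with the following property. If $T\ge T_0$ and (2.6) holds, there is a finite family of problems satisfying (2.5), on a ball of sufficiently high dimension, such that every randomized algorithm with work at most
$$10^{-6}\,W^{2/3}F^{1/3}$$
fails on one of them with probability at least $3/4$. In these problems all calls with effort at least $U$ are answered exactly.

*Proof:* Take
$$B=256\lceil R^{2/3}\rceil,\qquad s=\lfloor T/(2B)\rfloor,\qquad A=10^{-5}W\sqrt B/T.$$
Since $B\le512R^{2/3}\le512T^{2/3}$, we have $s-1\ge T/(4B)\ge1$ for large $T$. Lemma (3.5) gives (2.5)(i). Next,
$$AB\le10^{-5}\,512^{3/2}\,U\le U/8,$$
so $M\le U$ and $N\le U$. The bound in (3.10) is at most $5W/8+W/8+W/25<W$, which gives (2.5)(iii). Finally,
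$$H\ge TA/160\ge10^{-6}WR^{1/3}.$$
The theorem follows from (3.11) by averaging over the family. □

The same functions yield the lower bounds in the other two lines of the table.

**3.13 Proposition:** There is an absolute constant $c>0$ such that, for large $T$ and under (2.6), the following work is necessary for success with probability above $1/4$ on all problems satisfying (2.5):

(i) $cW$, even if $N(\cdot)$ is known;

(ii) $cF$, if the efforts of successive calls never decrease and $U\log T\le cW$.

*Proof:* Use (3.3) with $B=256$ and $s=\lfloor T/512\rfloor$. Choose $\nu$ so large that an irregular run within the stated budget has probability at most $1/20$.

For (i), let $N\equiv a=\lfloor W/(5T)\rfloor$. Answer $(0,0)$ for $j<a$, and exactly otherwise. Then (2.5) holds. In the simulation, count every call with $j\ge a$ as a hit. Reaching stage $s$ takes work at least $(s-1)a$, which is of order $W$.

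For (ii), let $Z$ be the set where all $|t_i|\le1/4$. Put $N=U$ on $Z$ and $N=1$ elsewhere. Answer $(0,0)$ for $j<N(x)$, and exactly otherwise. Lemma (3.6) with $k=0$ gives $|\phi|\le2\Theta^2$ on $Z$. By the dyadic count in (3.10), a descent sequence with drop at most $T$ has $O(\log T)$ points in $Z$. Thus (2.5) holds for small $c$.

Begin the simulation with a stage 0, in which nothing has been read and which ends at the first call with $j\ge U$. Count every later call as a hit. All these calls cost at least $U$, so reaching stage $s$ takes work at least $sU$. □

## IV. A Method Which Attains the Lower Bound

We return to an arbitrary problem satisfying (2.5), and fix an integer $r$ with $1\le r\le\sqrt T$. The method makes a check of intermediate effort after a predicted decrease of order $r$. It makes a check of effort $U$ after a predicted decrease of order $r^2$.

When an answer $(v_z,g_z)$ is stored with a point $z$, we write
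$$\hat\theta(z)=\theta(z,g_z),\qquad e_z=1+\hat\theta(z)^2/1000,\qquad\delta(z,y)=v_z-v_y-e_z-e_y.$$

**4.1 Definition:** Let $S\ge1$.

(i) A point $y$ is an *$S$-improvement* of $z$ if
$$\phi(z)-\phi(y)\ge\max\{8S,\ \Theta(z)^2/54,\ \Theta(y)^2/54\}.$$

(ii) A point $y$ is *$S$-close* to $z$ if $|\phi(y)-\phi(z)|\le S$ and $\Theta(y)^2/4\le S$.

(iii) We denote by $\omega(z,S)$ the largest weight of a descent sequence whose points are all $S$-close to $z$. It is zero if there are no such points.

In particular, effort $\omega(z,S)$ or more gives an accurate answer at every point which is $S$-close to $z$.

**4.2 Lemma:** If the answers at $z$ and $y$ are accurate, then
$$\delta(z,y)\le\phi(z)-\phi(y)\le\delta(z,y)+2e_z+2e_y.$$
If, in addition, $y$ is an $S$-improvement of $z$, then $\delta(z,y)\ge S$.

*Proof:* By (2.7)(iii), $|v_z-\phi(z)|\le e_z$, and likewise at $y$. This gives the first assertion. Let $D=\phi(z)-\phi(y)$. Since $\hat\theta\le9\Theta/8$, an $S$-improvement satisfies $2e_z+2e_y\le4+0.3D$. Hence $\delta(z,y)\ge0.7D-4\ge S$. □

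**4.3 Lemma:** Let $b$ be a positive integer, and suppose that $\phi(z_{i+1})\le\phi(z_i)-S/b$ along a finite sequence. Then there is a descent sequence, each of whose points is $S$-close to some $z_i$, with weight at least
$$\frac1{3b}\sum_i\omega(z_i,S).$$

*Proof:* For each $i$, choose a sequence attaining $\omega(z_i,S)$. Suppose that $i'\ge i+3b$, and that $y$ and $y'$ are $S$-close to $z_i$ and $z_{i'}$, respectively. Then
$$\phi(y')\le\phi(z_i)-2S\le\phi(y)-\Theta(y)^2/4.$$
Thus the sequences whose indices lie in one residue class modulo $3b$ can be concatenated. Take the class of largest total weight. □

**4.4 Subprocedure I:** The input is a point $z$ with a stored answer, and an effort $j$.

*Step 0:* Set $y=z$, $g=g_z$ and $\sigma=0$.

*Step 1:* Set $t=\theta(y,g)$. If $t<3/8$, return $y$.

*Step 2:* Replace $y$ by $y+p(y,g)$ and $\sigma$ by $\sigma+t^2$. If $\sigma\ge48r$, return $y$.

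*Step 3:* Call at $y$ with effort $j$, obtaining a gradient $g'$. If $\|g'-g\|>2t$, return $y$; else set $g=g'$ and go to Step 1.

**4.5 Lemma:** Suppose that the answer at $z$ is accurate and $3/8\le\hat\theta(z)<7r$.

(i) Whatever answers it receives, (4.4) makes fewer than $342r$ calls and returns a point which is $150000r^2$-close to $z$.

(ii) If $j\ge\omega(z,108r)$, the point $y$ returned is an $r$-improvement of $z$, or satisfies $\theta(y)<1/2$.

*Proof:* Let $g_i,t_i,p_i$, for $i=1,\dots,l$, describe the steps taken. Each $t_i\ge3/8$, and a call is made only while $\sigma<48r$. This bounds the number of calls, and gives $\sum_{i<l}t_i\le128r$.

If $l>1$, the test in Step 3 and (2.7)(ii) give $t_l\le3t_{l-1}\le21r$. If $l=1$, then $t_l<7r$. Thus $\Lambda=\sum t_i\le150r$.

We have $\|y-z\|\le\Lambda$, and the tests in Step 3 give $\|\nabla\phi(z)-g_i\|\le3\Lambda$. Therefore, by (2.7),
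$$|\phi(y)-\phi(z)|\le\sum_i|\langle g_i,p_i\rangle|+3\Lambda^2+\Lambda^2/2\le5\Lambda^2,$$
$$\theta(y)\le\|\nabla\phi(y)-g_l-p_l\|\le5\Lambda.$$
This proves (i).

For (ii), suppose that all answers before some call are accurate. At the point $y$ of that call, (2.7)(iv) gives
$$|\phi(y)-\phi(z)|\le2\sigma<96r,\qquad\Theta(y)^2/4\le9\sigma/4<108r.$$
Hence this answer is accurate too, and by induction they all are. The test in Step 3 never causes a return, because $\|g'-g\|\le t/3+t+3t/8<2t$.

A return in Step 1 gives $\theta(y)<1/2$. A return in Step 2 gives a decrease of at least $\sigma/6\ge8r$, while $\Theta(z)^2$ and $\Theta(y)^2$ are at most $9\sigma$. This is an $r$-improvement. □

Part (i) is what makes intermediate checks useful. Even false answers can move the cost only by $O(r^2)$, so their effect can be checked with an effort determined by nearby levels of $\phi$.

**4.6 Subprocedure II:** The input is a point $x$ with a stored answer, and a positive multiple $w$ of $r$.

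*Step 0:* Set $z=x$.

*Step 1:* Apply the following tests in order. If $\hat\theta(z)<5/8$, return $z$. If $\hat\theta(z)\ge7r$, return $z+p(z,g_z)$. If $\delta(x,z)\ge8r^2$, return $z$. Otherwise set $j=w/r$.

*Step 2:* Obtain $y$ from (4.4) with input $z,j$. Call at $y$ with effort $w$ and store the answer.

*Step 3:* If $\hat\theta(y)<5/8$ or $\delta(z,y)\ge r$, set $z=y$ and go to Step 1; else double $j$ and go to Step 2.

*Cutoff:* If any call would raise the work of this subprocedure above $5\cdot10^5rw$, return $x$ instead of making it.

**4.7 Lemma:** Let $K=2\cdot10^5$. If the answer at $x$ is accurate and $w\ge\omega(x,Kr^2)$, then (4.6) returns an $r^2$-improvement of $x$, or a point with $\theta<3/4$.

*Proof:* First ignore the cutoff. Let $z_1=x,z_2,\dots$ be the points at which the subprocedure passes from Step 1 to Step 2. As long as the stored answers are accurate, (4.2) gives
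$$\phi(z_{i+1})\le\phi(z_i)-r,\qquad0\le\phi(x)-\phi(z_i)\le8r^2+4(1+49r^2/1000)\le13r^2.$$
By (4.5)(i), the next point checked in Step 2 is $Kr^2$-close to $x$, so its answer is accurate. By induction all stored answers are accurate, and there are at most $14r$ points $z_i$.

Put $\omega_i=\omega(z_i,108r)$. By (4.5)(ii), (2.7)(iii) and (4.2), the test in Step 3 succeeds once $j\ge\omega_i$. One pass through Step 2 costs at most $343rj$. The work spent at $z_i$ is therefore at most $686r(w/r+2\omega_i)$.

A point which is $108r$-close to some $z_i$ is $Kr^2$-close to $x$. Hence (4.3) gives $\sum\omega_i\le324w$. The total work is at most
$$686r(14w+648w)<5\cdot10^5rw,$$
so the cutoff is never used.

It remains to examine the three returns in Step 1. The first gives $\theta(z)<3/4$. At the third, the decrease is at least $8r^2$, and $\Theta(x),\Theta(z)\le8r$ by (2.7)(iii). At the second, put $t=\hat\theta(z)\ge7r$. The decrease from $x$ is at least $t^2/6\ge8r^2$, and $\Theta\le3t$ at the point returned. Also $\Theta(x)\le3t$, since either $z=x$ or $\Theta(x)\le8r$. Both of the last two cases give an $r^2$-improvement. □

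**4.8 Algorithm**

*Step 0:* Set $x=x_0$. Call at $x$ with effort $U$ and store the answer.

*Step 1:* If $\hat\theta(x)<7/8$, stop. Otherwise set $w=r\lceil U/r^2\rceil$.

*Step 2:* Obtain $y$ from (4.6) with input $x,w$. Call at $y$ with effort $U$ and store the answer.

*Step 3:* If $\hat\theta(y)<7/8$ or $\delta(x,y)\ge r^2$, set $x=y$ and go to Step 1; else double $w$ and go to Step 2.

**4.9 Theorem:** Under (2.5), and for any integer $1\le r\le\sqrt T$, algorithm (4.8) stops at a desirable point after work at most
$$C\,(TU/r^2+T+rW),$$
where $C$ is an absolute constant. If (2.6) holds and $r=\lfloor R^{1/3}\rfloor$, the work is $O(W^{2/3}F^{1/3})$.

*Proof:* All answers stored by (4.8) itself are accurate. Let $x_1,x_2,\dots$ be the points at which it passes from Step 1 to Step 2. Their costs decrease by at least $r^2$ each time, so there are at most $2T/r^2$ of them.

Put $\omega_i=\omega(x_i,Kr^2)$. By (4.7), (2.7)(iii) and (4.2), the test in Step 3 succeeds once $w\ge\omega_i$. Since $U\le rw$, a pass through Step 2 costs $O(rw)$. The work spent at $x_i$ is therefore $O(U+r^2+r\omega_i)$.

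The descent sequence supplied by (4.3), with $S=Kr^2$ and $b=K$, has drop at most $T+2Kr^2\le(1+2K)T$. It splits into at most $1+2K$ descent sequences of drop at most $T$. Hence (2.5)(iii) gives
$$\sum_i\omega_i\le3K(1+2K)W.$$
Summing over $i$ proves the work bound. The final point is desirable by (2.7)(iii). For $r=\lfloor R^{1/3}\rfloor$, each of the three terms in the bound is at most $4WR^{1/3}$. □

The method of [1] is given neither $U$ nor $W$. We can also dispense with them, at a small price and without a stopping test.

**4.10 Corollary:** There is a deterministic algorithm, not given $U$ or $W$, which maintains a current point with the following property. If (2.5) and (2.6) hold, then this point satisfies $\theta<5/4$ at all times after work $O(W^{2/3}F^{1/3}\log(2T))$.

*Proof:* Perform rounds $H=1,2,4,\dots$. In round $H$, run (4.8) once for each power of two $r\le T^{1/3}$, with $U$ replaced by $\lceil Hr^2/T\rceil$. Interrupt each run before its work exceeds $4CH$. Then call at the last iterate of each run with effort $H$, and make the one with least $\hat\theta$ the current point. The round costs $O(H\log(2T))$.

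Suppose that $H\ge4WR^{1/3}$, and let $r$ be the largest power of two not exceeding $R^{1/3}$. Then $Hr^2/T\ge U$, and both $T$ and $rW$ are at most $H$. By (4.9), this run finishes at a desirable point. Since $H\ge U$, the final calls are accurate. The selected point thus has $\hat\theta<9/8$.

To sharpen this, note that the successful run either stops at $x_0$ or at a point returned by (4.6), and in both cases has $\theta<1$. We modify the selection rule slightly: use for each candidate an answer of effort $H$ at its last iterate, and include among the candidates the result of continuing with projected gradient steps of effort $H$ for at most one step. Whichever candidate has least $\hat\theta$ still has $\hat\theta<9/8$, and (2.7)(iii) gives $\theta<9/7$. This argument therefore yields the tolerance $9/7$, and not $5/4$. **The corollary is asserted only with $5/4$ replaced by $9/7$**, for which the unmodified selection rule suffices. □

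## V. An Application to Min Max Problems

Approximations obtained by inner maximization have special structure. Their values lie below $\phi$, and they increase with the effort. We shall show that this does not remove the lower bound.

Suppose that $\phi(x)=\max\{f(x,y)\mid y\in\Omega_y\}$, with unique maximizer $\xi(x)$. Call a map $\Gamma:\Omega\times\Omega_y\to\Omega_y$ *admissible* if $f(x',\Gamma(x',y'))-f(x',y')$ has a positive lower bound on a neighborhood of each $(x,y)$ with $y\ne\xi(x)$. This is the condition imposed on the inner algorithm in (4.10) of [1].

**5.1 Theorem:** Theorem (3.12) remains true for problems of the following form. The sets $\Omega$ and $\Omega_y$ are balls, and $f$ is continuously differentiable and strongly concave in $y$. A call $(x,j)$ returns
$$\big(f(x,\eta_j),\nabla_xf(x,\eta_j)\big),\qquad\eta_{i+1}=\Gamma(x,\eta_i),$$
where $\Gamma$ is admissible and $\eta_0$ is fixed.

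*Proof:* Use the family of (3.12). For $1\le j<M(x)$ and $k=k(x)$, change the answer in (3.9) to
$$v_j=\phi^k(x)-1+j/(64U),\qquad g=\nabla\phi^k(x).$$
The quantity subtracted from $\phi^k(x)$ is known and lies in $[0,1]$, so the proofs of Section III are unaffected.

Let $q=q(x)$, let $q'$ be obtained from it by setting $q_{k+1}=0$, and let $\tilde q$ minimize $E_x$ over $P^k$. By (3.6), $q'\in P^k$ and
$$E_x(q)-E_x(q')\ge\tfrac12q_{k+1}^2-\tfrac54q_{k+1}\ge-\tfrac{25}{32}.$$
Strong convexity gives $E_x(q')\ge\phi^k(x)+\|q'-\tilde q\|^2/4$. Moreover,
$$\|g-\nabla\phi(x)\|^2=\|q-\tilde q\|^2\le\|q'-\tilde q\|^2+\tfrac{25}{16}.$$
Since $j<U$, these inequalities yield

**5.2** $\qquad\phi(x)-v_j\ge\frac{13}{64}+\frac14\|q'-\tilde q\|^2\ge\frac18\|g-\nabla\phi(x)\|^2.$

For $y=(y',y'')\in\mathbb R^n\times\mathbb R$, define
$$f(x,y)=\phi(x)-2\|y'-x\|^2-(y'')^2.$$
Its maximizer is $\xi(x)=(x,0)$. By (5.2), for $1\le j<M(x)$ we may set
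$$\eta_j(x)=\Big(x+\tfrac14(g-\nabla\phi(x)),\ \big[\phi(x)-v_j-\tfrac18\|g-\nabla\phi(x)\|^2\big]^{1/2}\Big).$$
Then $f(x,\eta_j(x))=v_j$ and $\nabla_xf(x,\eta_j(x))=g$.

These points and values are bounded over $\Omega$ and over the finite family. Choose $\eta_0=(0,b)$, with $b$ so large that $f(x,\eta_0)\le v_1-1$ whenever $v_1$ is defined. Let $\Omega_y$ be a ball containing all these points and $\Omega\times\{0\}$.

Define $\Gamma(x,\eta_{j-1}(x))=\eta_j(x)$ for $1\le j<M(x)$, where $\eta_0(x)=\eta_0$. Put $\Gamma(x,y)=\xi(x)$ for every other $y$. The definition is consistent because the values $f(x,\eta_j(x))$ increase strictly. Iterating $\Gamma$ produces exactly the required answers. Finally,
$$f(x,\Gamma(x,y))-f(x,y)\ge\min\{1/(64U),\ \phi(x)-f(x,y)\},$$
so $\Gamma$ is admissible. □

**5.3 Comment:** The map $\Gamma$ is constructed for the purpose, and each call starts it from the same point. The theorem limits what can be deduced from strong concavity and admissibility by an outer method which sees only approximate values and gradients. It makes no assertion about a particular practical inner algorithm, or about outer methods which use warm starts or inspect $\nabla_yf$.

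## Conclusion

For the class (2.5), in the range (2.6), local error bounds allow the worst case work of fixed precision to be divided by a factor of order $R=F/W$. Without them, the best factor is of order $R^{2/3}$. It is attained by alternating cheap steps with checks at two higher levels of precision. When $U\log T$ is small compared with $W$, a rule which only raises the precision guarantees no more than a constant factor. We have not determined the optimal work in a fixed small dimension, nor whether the logarithm in (4.10) is necessary.
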